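# On The Optimal Stretch Of Correlated Sampling For Matroid Bases And Spanning Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Correlated sampling rounds fractional points with shared randomness, so that nearby points receive nearby discrete outputs. Constant stretch is known for categorical distributions and for $k$-subsets. In this work, we consider the bases of an arbitrary matroid of rank $r$. When the marginals may have total error $\varepsilon r$, we prove that the optimal worst-case stretch is $\Theta(\sqrt{\log r}/\varepsilon)$. This holds throughout the range $r^{-1/2+\delta}\le\varepsilon\le 1/(4\sqrt{\log 2r})$, for every fixed $\delta>0$. The upper bound is attained by the greedy algorithm with Gumbel perturbations and partially calibrated parameters. The lower bound applies to every sampler, already for spanning trees. Our sampler can also preserve each individual marginal within a factor $e^{\pm\varepsilon}$ with stretch $O(\log r/\varepsilon)$. None of the bounds depends on the size of the ground set.

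## 1 Introduction

Many learning algorithms maintain a fractional point but must output a discrete structure, such as a label, a subset or a tree. Rounding each point independently destroys any stability that the fractional algorithm has. Correlated sampling preserves this stability by rounding all points with one random seed. It is used in replicable learning [Bun et al., 2023], multi-label classification [Chen et al., 2017] and online problems with switching costs [Naor et al., 2026]. Its quality is measured by its *stretch*, the largest ratio between the expected Hamming distance of two outputs and the $\ell_1$ distance of their inputs.

On the probability simplex, the Gumbel-max rule has the optimal stretch $2$. Constant stretch for $k$-subsets was established only recently [Anari et al., 2026; Cesari and Colomboni, 2026]. Both are uniform matroids. For general matroids, the two published approaches that we know of each give up one of the goals. Swap rounding preserves the marginals but comes with no stretch bound [Chekuri et al., 2010]. Threshold rounding is stable but inflates the marginals by a logarithmic factor [Gupta et al., 2014]. This leaves open how stable the rounding of a matroid can be when its marginals must be accurate.

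We answer this question up to a constant factor. Let $\alpha^*(r,\varepsilon)$ be the smallest stretch that is attainable on all matroids of rank at most $r$ when the marginals have relative $\ell_1$ error $\varepsilon$. Theorems 4.6 and 5.3 give
$$
\alpha^*(r,\varepsilon)=\Theta_\delta\!\left(\frac{\sqrt{\log r}}{\varepsilon}\right)
\qquad\text{for}\qquad r^{-1/2+\delta}\le\varepsilon\le\frac{1}{4\sqrt{\log 2r}}.
$$
Under the stronger requirement that every marginal is accurate within a factor $e^{\pm\varepsilon}$, we obtain stretch $18\log(2r)/\varepsilon$. In the range above, this is optimal up to a factor $O(\sqrt{\log r})$. We do not close this last gap, and we do not determine $\alpha^*$ outside the stated range.

Section 3 sets the notation and describes the random base produced by the perturbed greedy algorithm. Section 4 calibrates its parameters and bounds its error and its stretch. Section 5 proves the matching lower bound. Section 6 gives a polynomial-time implementation and an application to online learning with switching costs.

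## 2 Related work

Correlated sampling on the simplex with stretch $2$ appears in Kleinberg and Tardos [2002], and with exponential clocks in Buchbinder et al. [2018]. Bavarian et al. [2020] prove that this constant is optimal. For $k$-subsets of $n$ elements, Chen et al. [2017] obtain stretch $O(\log n)$. Naor et al. [2026] improve it to $O(\log k)$ and also treat partition matroids.

The closest work to ours is that of Anari et al. [2026], who reduce the stretch of a maximum-entropy sampler to the $\ell_1$ length of an electrical flow. Their constant bound was conditional, and Cesari and Colomboni [2026] supplied the required covariance estimates. We use a reduction of the same kind. Their estimates rest on a constant spectral gap, which is not available for general matroids. We instead let the flow dissipate, and we control the resulting error in the marginals.

The marginals of a perturbed maximizer form the gradient of the expected maximum. The invertibility of this gradient map is studied by Berthet et al. [2020] on polytopes and by Cohen Indelman and Hazan [2024] on the simplex. We invert a damped version of the map, using a contraction in the manner of Berry et al. [1995]. Gumbel perturbations of the greedy algorithm appear in Paulus et al. [2020], and second-moment bounds for its bottleneck times appear in Gupta [2026]. Comparing the fractional mass of a random span with its rank is a device from contention resolution [Chekuri et al., 2014].

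Our bound on the length of a flow is an entropy argument of the kind used for random walks by Benjamini et al. [2015]. The last step of our lower bound differentiates a Lipschitz map and compares sign patterns with point masses, as in lower bounds for Lipschitz extension [Johnson and Lindenstrauss, 1984].

## 3 Background

Let $M$ be a matroid of rank $r\ge1$ on a ground set $E$ of size $n$. We delete its loops, since they belong to no base. Its base polytope, the convex hull of the indicator vectors of its bases, is [Edmonds, 1971]
$$
\mathcal P=\{x\in\mathbb R^E_{\ge0}:\ x(E)=r,\ \ x(S)\le\operatorname{rank}(S)\ \text{ for all }S\subseteq E\},
$$
where $x(S)=\sum_{e\in S}x_e$. Logarithms are natural, and $\Lambda\triangleq\log(2r)$. Products and functions of vectors are taken coordinatewise.

### 3.1 Stretch and error of a correlated sampler

A *correlated sampler* is a family of random bases $B(x)$, $x\in\mathcal P$, on a common probability space. We write $p_e(x)=\mathbb P[e\in B(x)]$. The sampler has

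I. *stretch* $\alpha$ if $\mathbb E|B(x)\triangle B(y)|\le\alpha\|x-y\|_1$ for all $x,y\in\mathcal P$;

II. *total error* $\varepsilon$ if $\|p(x)-x\|_1\le\varepsilon r$ for all $x\in\mathcal P$;

III. *multiplicative error* $\varepsilon$ if $e^{-\varepsilon}x\le p(x)\le e^{\varepsilon}x$ for all $x\in\mathcal P$.

Multiplicative error $\varepsilon\le1$ implies total error $2\varepsilon$. Formally, $\alpha^*(r,\varepsilon)$ is the supremum, over matroids of rank at most $r$, of the infimal stretch of a sampler with total error $\varepsilon$.

### 3.2 Gumbel perturbations of the greedy algorithm

A rate vector $\lambda\in\mathbb R^E_{\ge0}$ is *admissible* if its support contains a base. Let $\xi_e$ be independent standard exponential variables. Element $e$ arrives at time $X_e=\xi_e/\lambda_e$, and $A_t=\{e:X_e\le t\}$. The base $\mathrm{Gr}(\lambda)$ consists of the elements that are not spanned by earlier arrivals. Equivalently,
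$$
\mathrm{Gr}(\lambda)=\arg\max_{B\text{ a base}}\ \sum_{e\in B}(\theta_e+\gamma_e),\qquad \theta=\log\lambda,
$$
where $\gamma_e=-\log\xi_e$ are Gumbel variables. The *spanning time* of $e$ and its mean are
$$
\sigma_e\triangleq\inf\{t:e\in\operatorname{span}(A_t)\},\qquad \rho_e(\lambda)\triangleq\mathbb E[\sigma_e].
$$

**Lemma 3.1 (Spanning times).** *For admissible $\lambda$, the following hold.*

*(a) $\mathbb P[e\in \mathrm{Gr}(\lambda),\,X_e\le t]=\lambda_e\,\mathbb E\min(\sigma_e,t)$. In particular, the marginal of $e$ is $p_e=\lambda_e\rho_e$.*

*(b) $\mathbb E[\sigma_e^2]\le2\rho_e^2$.*

*(c) $\rho_e$ is positive, finite, smooth, nonincreasing in each rate, and homogeneous of degree $-1$.*

The proof is in Appendix A.1. The next lemma describes how the marginals, and the base itself, respond to the parameters.

**Lemma 3.2 (Exchange rates).** *For $\lambda>0$, let $K_{ij}\triangleq-\lambda_i\lambda_j\,\partial\rho_i/\partial\lambda_j$. Then*
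$$
K_{ij}=K_{ji},\qquad 0\le K_{ij}\le p_ip_j,\qquad \sum_jK_{ij}=p_i. \tag{1}
$$
*Define the seminorm $D_\theta(h)\triangleq\sum_{i,j}K_{ij}|h_i-h_j|$. For every smooth path $\theta:[0,1]\to\mathbb R^E$,*
$$
\mathbb E\big|\mathrm{Gr}(e^{\theta(0)})\,\triangle\,\mathrm{Gr}(e^{\theta(1)})\big|\le\int_0^1D_{\theta(s)}(\theta'(s))\,ds. \tag{2}
$$

The proof is in Appendix A.2. By (1), the matrix $Q_{ij}\triangleq K_{ij}/p_i$ is stochastic and reversible with respect to $p$. The Jacobian of $\theta\mapsto\log\rho(e^\theta)$ is $-Q$.

## 4 Calibrated greedy samplers

The choice $\lambda=x$ may distort the marginals, whereas exact marginals require $\lambda\rho=x$. We interpolate between these two choices. For $\beta\in(0,1)$, we require
$$
\lambda_e\,\rho_e(\lambda)^{1-\beta}=x_e\qquad\text{for all }e\in E. \tag{3}
$$

**Theorem 4.1 (Existence and uniqueness of the rates).** *For every admissible $x$, and in particular for every $x\in\mathcal P$, Equation (3) has a unique admissible solution $\lambda(x)$. It is continuous in $x$, and smooth on positive vectors.*

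*Proof.* The solutions are exactly the vectors $\lambda=xe^{-(1-\beta)u}$ for which $u\in\mathbb R^E$ is a fixed point of
$$
\Phi_x(u)=\log\rho\big(xe^{-(1-\beta)u}\big).
$$
By monotonicity and homogeneity, changing each rate by a factor of at most $e^{c}$ changes each $\rho_e$ by a factor of at most $e^c$. Hence $\Phi_x$ is a $(1-\beta)$-contraction in $\|\cdot\|_\infty$ and has a unique fixed point $u(x)$. Continuity follows from
$$
\beta\|u(x)-u(y)\|_\infty\le\|\Phi_x(u(x))-\Phi_y(u(x))\|_\infty.
$$
On positive vectors, the map $\theta\mapsto\log x$ defined by (3) has the invertible Jacobian $I-(1-\beta)Q$. The inverse function theorem gives smoothness. ∎

Our sampler is $B_\beta(x)\triangleq\mathrm{Gr}(\lambda(x))$, with the same variables $\xi$ for all $x$. By Lemma 3.1(a), its marginals are
$$
p_e=x_eq_e,\qquad q_e\triangleq\rho_e^\beta.
$$
We first show that $q$ is close to one. This is the step that uses the constraints of the base polytope.

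**Lemma 4.2 (Moment recursions).** *Let $x\in\mathcal P$, $\lambda=\lambda(x)$ and $Z(s)\triangleq\sum_ex_e\rho_e^s$. For every $0<s<1$ and $a\in E$,*
$$
Z(s+\beta)\le(1+s)Z(s),\qquad \rho_a^s\le2Z(s), \tag{4}
$$
$$
\max\{Z(-s),\ \rho_a^{-s}\}\le\frac{Z(\beta-s)}{1-s}. \tag{5}
$$

The proof, in Appendix A.3, integrates the inequality $x(\operatorname{span}A_t)\le\operatorname{rank}(A_t)$ against powers of $t$.

**Theorem 4.3 (Accuracy of the marginals).** *If $\beta\le1/(16\Lambda)$, then $B_\beta$ has total error $\sqrt\beta$, and $|\log q_a|\le3\sqrt{\beta\Lambda}$ for every $a\in E$.*

*Proof.* We have $Z(0)=x(E)=r$ and $Z(\beta)=p(E)=r$. By (4), $Z(2\beta)\le(1+\beta)r$. Therefore $\sum_ex_e(q_e-1)^2\le\beta r$, and the Cauchy–Schwarz inequality gives $\|p-x\|_1\le\sqrt\beta\,r$.

Let $k=\lceil\sqrt{\Lambda/\beta}\,\rceil$. Since $\Lambda\ge\log2$, the assumption on $\beta$ gives $4\beta\le\Lambda$ and $k\beta\le\sqrt{\beta\Lambda}+\beta\le1/2$. Iterating (4) and (5) over the multiples of $\beta$,
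$$
q_a^{k}\le2r\prod_{j=1}^{k-1}(1+j\beta),\qquad q_a^{-k}\le r\prod_{j=1}^k\frac1{1-j\beta}.
$$
Both right-hand sides are at most $2r\,e^{\beta k(k+1)}$, because $-\log(1-y)\le2y$ on $[0,1/2]$. Thus
$$
|\log q_a|\le\frac\Lambda k+\beta(k+1)\le2\sqrt{\beta\Lambda}+2\beta\le3\sqrt{\beta\Lambda}.\qquad∎
$$

We turn to the stretch. A change in $x_a$ spreads through the parameters as a random walk with transition matrix $Q$, stopped with probability $\beta$ at each step. The walk makes about $1/\beta$ steps. The next lemma shows that its net flow is much shorter when $\beta$ is small, since steps in opposite directions cancel.

**Lemma 4.4 (Length of a damped flow).** *For $\lambda>0$ and $a\in E$, let $\varphi^a=(I-(1-\beta)Q)^{-1}(\mathbf 1_a/p_a)$. Then*
$$
D_\theta(\varphi^a)\le2+\sqrt{2\log r/\beta}.
$$

*Proof.* Let $g=Q\mathbf 1_a/p_a$, so that $g_i=K_{ia}/(p_ip_a)$. By (1), $0\le g\le1$ and $\sum_ip_ig_i=1$. The matrix $Q$ preserves both properties, so they also hold for
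$$
w\triangleq\beta\sum_{k\ge0}(1-\beta)^kQ^kg.
$$
Moreover,
$$
\varphi^a=\frac{\mathbf 1_a}{p_a}+\frac{1-\beta}{\beta}\,w,\qquad (1-\beta)(w-Qw)=\beta(g-w). \tag{6}
$$
If $w_j>0$ and $K_{ij}>0$, then $w_i>0$. We may therefore restrict all sums below to the support of $w$.

Multiply the second identity in (6) by $p_i\log w_i$ and sum over $i$. By the symmetry of $K$,
$$
\frac{1-\beta}2\sum_{i,j}K_{ij}(w_i-w_j)\log\frac{w_i}{w_j}
=\beta\sum_ip_ig_i\log w_i+\beta\sum_ip_iw_i\log\frac1{w_i}\le\beta\log r.
$$
Here the first sum in the middle is nonpositive because $w\le1$. The second is at most $\log\sum_ip_i\le\log r$ by Jensen's inequality.

The logarithmic mean is at most the arithmetic mean, that is, $(w_i-w_j)^2\le\frac{w_i+w_j}2(w_i-w_j)\log\frac{w_i}{w_j}$. Also, $\sum_{i,j}K_{ij}\frac{w_i+w_j}2=1$. The Cauchy–Schwarz inequality now gives
$$
D_\theta(w)^2\le\frac{2\beta\log r}{1-\beta}.
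$$
Since $D_\theta(\mathbf 1_a/p_a)\le2$, the first identity in (6) completes the proof. ∎

**Theorem 4.5 (Stretch of the sampler).** *If $\beta\le1/(16\Lambda)$, then $B_\beta$ has stretch $6\sqrt{\Lambda/\beta}$.*

*Proof.* Let $x,y\in\mathcal P$ be positive, let $v=y-x$, and let $\theta(s)=\log\lambda(x+sv)$. Differentiating (3),
$$
(I-(1-\beta)Q)\,\theta'=\frac{v}{x+sv}=\frac{qv}{p},\qquad\text{so}\qquad\theta'=\sum_aq_av_a\varphi^a.
$$
Theorem 4.3 gives $q_a\le e^{3/4}$. By Lemma 4.4 and $4\beta\le\Lambda$,
$$
D_\theta(\theta')\le e^{3/4}\big(2+\sqrt{2\Lambda/\beta}\big)\|v\|_1\le6\sqrt{\Lambda/\beta}\,\|v\|_1.
$$
Equation (2) proves the claim for positive points.

The positive points are dense in $\mathcal P$, since $M$ has no loops. If $x^{(m)}\to x$, then $\lambda(x^{(m)})\to\lambda(x)$. The finite arrival times at $x$ are almost surely distinct, and their elements span $M$. Hence $B_\beta(x^{(m)})=B_\beta(x)$ for all large $m$, almost surely. The bound extends to $\mathcal P$ by bounded convergence. ∎

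Taking $\beta=\varepsilon^2$ or $\beta=\varepsilon^2/(9\Lambda)$ in Theorems 4.3 and 4.5 gives our two upper bounds.

**Theorem 4.6 (Upper bounds).** *Every matroid of rank $r$ has a correlated sampler with*

*(a) total error $\varepsilon$ and stretch $6\sqrt{\log(2r)}/\varepsilon$, for every $0<\varepsilon\le1/(4\sqrt{\log 2r})$;*

*(b) multiplicative error $\varepsilon$ and stretch $18\log(2r)/\varepsilon$, for every $0<\varepsilon\le3/4$.*

## 5 Lower bounds for spanning trees

In this section, we show that Theorem 4.6(a) is optimal. We build a graph from long paths that cross in small triangles. The fractional point changes only at the ends of the paths, yet it dictates their directions. No choice of edges in a triangle suits all directions, so the sampled tree must change inside the triangles. We arrange the paths along the edges of hypercubes, so that many paths depend on the same few coordinates of the input.

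### 5.1 The graph and its fractional trees

Fix integers $d,L\ge1$. Let $\Gamma$ be the set of midpoints of the edges of the cube $\{-1,1\}^d$, and let $N=|\Gamma|=d2^{d-1}$. Each $b\in\Gamma$ has a single zero coordinate, denoted $\iota(b)$. We use three *colors* $k\in\{1,2,3\}$, with indices taken modulo $3$. The graph $\mathcal G_{d,L}$ has a root and the following parts.

**Triangles.** Every $a=(a_1,a_2,a_3)\in\Gamma^3$ is the *position* of a *patch*. The patch contains one triangle for each $t\in\mathbb Z_{\ge0}^3$ with $t_1+t_2+t_3=L-1$. A triangle has vertices $v_1,v_2,v_3$, and its edge $v_kv_{k+1}$ has color $k$. The triangles are vertex-disjoint.

**Hubs.** A *hub* of color $k$ is specified by an offset $j\in\{0,\dots,L-1\}$ and a position. Its position is a triple whose $k$-th entry is a corner $z\in\{-1,1\}^d$ and whose other two entries are in $\Gamma$. The hub is a clique on $d$ vertices, called *ports* $1,\dots,d$. Every port is joined to the root.

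**Lines.** There is one path, called a *line*, for each patch $a$, color $k$ and offset $j$. Let $i=\iota(a_k)$.

- The line starts at port $i$ of the hub with offset $j$ whose position is $a$ with $a_k$ replaced by $a_k-\mathbf 1_i$.
- It visits the triangles of the patch that have $t_k=j$, in increasing order of $t_{k+1}$. It enters each of them at $v_k$, traverses the edge of color $k$, and leaves at $v_{k+1}$.
- It ends at port $i$ of the corresponding hub with corner $a_k+\mathbf 1_i$.

The edges needed to join consecutive stops are added to the graph. We call this direction of the line *forward*.

The lines are edge-disjoint. Each triangle vertex lies on two lines, and each port is an end of exactly one line. The number of triangles is $C=N^3L(L+1)/2$, and the number of hubs is $H=3\cdot2^dN^2L$. The rank $r$ of the graphic matroid is the number of non-root vertices. Thus
$$
r=3C+dH\le9C\le9N^3L^2,\qquad \frac CH=\frac{d(L+1)}{12}. \tag{7}
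$$

For $s=(s_1,s_2,s_3)\in[-1,1]^{3d}$, define
$$
x_e(s)=\begin{cases}
1/2&\text{if $e$ lies on a line},\\[2pt]
1/d&\text{if $e$ lies inside a hub},\\[2pt]
\dfrac{d+2+\langle s_k,z\rangle}{4d}&\text{if $e$ joins the root to a hub of color $k$ and corner $z$.}
\end{cases}
$$
The three *own coordinates* of a patch $a$ are $\omega_k\triangleq s_{k,\iota(a_k)}$. We direct its lines of color $k$ forward if $\omega_k=1$ and backward if $\omega_k=-1$.

**Lemma 5.1 (Feasibility).** *Every $x(s)$ lies in the spanning tree polytope. If $s\in\{-1,1\}^{3d}$, the mass of each edge can be divided among its non-root endpoints so that every non-root vertex receives exactly $1$, and every edge of a line is given entirely to its tail.*

The proof is in Appendix B.1.

### 5.2 Forced degrees and the stretch

Fix a correlated sampler $T(\cdot)$ of spanning trees of $\mathcal G_{d,L}$, with total error $\varepsilon$ and stretch $\alpha$. For a triangle vertex $v$, let $G_v(x)$ be the probability that $T(x)$ contains exactly one of the two triangle edges at $v$. No subgraph of a triangle has three vertices of degree one, and each triangle edge affects two vertices. Therefore
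$$
G_{v_1}+G_{v_2}+G_{v_3}\le2\ \text{ on every triangle},\qquad\sum_v|G_v(x)-G_v(y)|\le2\alpha\|x-y\|_1. \tag{8}
$$

Let $\bar s$ be obtained from $s$ by replacing every coordinate in $(-1,1)$ by zero. A patch $a$ is *central* if $|\langle\bar s,a\rangle|\le2\sqrt d$. It is *active* if its own coordinates are all in $\{-1,1\}$ and are not all equal. Every triangle of an active patch is directed acyclically, so it has a unique source vertex.

**Lemma 5.2 (Forced degrees).** *Let $U(s)$ be the set of sources of the triangles in the patches that are both central and active. For every $s\in[-1,1]^{3d}$,*
$$
\sum_{v\in U(s)}\big(1-G_v(x(s))\big)\le12L\sqrt d\,\varepsilon r.
$$

The proof, in Appendix B.2, shows that the tree can rarely use a line against its direction.

**Theorem 5.3 (Lower bound).** *If $\varepsilon L\sqrt d\le1/12000$, then every correlated sampler for $\mathcal G_{d,L}$ with total error $\varepsilon$ has stretch $\alpha\ge dL/1296$.*

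*Proof.* We bound the same sum of derivatives from above and from below. Fix $\eta>0$. We contract $\mathcal P$ slightly toward a point of its relative interior and then mollify within its affine hull. This yields a smooth map $\tilde G$ on a relative neighborhood of $\mathcal P$. It satisfies the Lipschitz bound in (8), and $|\tilde G_v-G_v|\le\eta$ on $\mathcal P$.

For a vertex $v=v_k$ of a triangle, define
$$
\Delta_v(s)\triangleq\Big|\frac{\partial}{\partial\omega_{k-1}}\tilde G_v(x(s))\Big|,
$$
where $\omega_{k-1}$ is the own coordinate of color $k-1$ of its patch.

*The upper estimate.* For a hub $h$ with corner $z(h)$, let $R_h$ be its set of root edges. Let $\bar h$ be the hub obtained by negating its corner, and put
$$
u_h=\frac{\mathbf 1_{R_h}-\mathbf 1_{R_{\bar h}}}{8d},\qquad\|u_h\|_1=\frac14.
$$
The hubs $h$ and $\bar h$ remain connected after the root is deleted. Hence, for $e\in R_h$ and $f\in R_{\bar h}$, some two spanning trees differ exactly by exchanging $e$ and $f$. It follows that $u_h$ is parallel to the affine hull of $\mathcal P$.

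By the definition of $x(s)$,
$$
\frac{\partial x}{\partial s_{k,i}}=\sum_{h\text{ of color }k}z_i(h)\,u_h.
$$
All the coefficients are signs. Whichever coordinate is differentiated, we thus have $\Delta_v\le\sum_h|\partial_{u_h}\tilde G_v|$. Summing over $v$ and using (8),
$$
\sum_v\Delta_v(s)\le\sum_h2\alpha\|u_h\|_1=\frac{\alpha H}2. \tag{9}
$$

*The lower estimate.* Draw the coordinates of $s$ independently. Each one equals $1$, equals $-1$, or is uniform on $(-1,1)$, with probability $1/3$ for each option. Fix a triangle in a patch $a$. The variable $\langle\bar s,a\rangle$ does not depend on the own coordinates of $a$. It has mean zero and variance at most $2d$, so the patch is central with probability at least $1/2$.

Condition on all coordinates except the own coordinates $\omega$, and write $g_k(\omega)=G_{v_k}(x(s))$. Let $\omega^{(k)}$ be the vector $(1,1,1)$ with coordinate $k-1$ negated. At $\omega^{(k)}$ the patch is active and the source is $v_k$. By (8), $\sum_kg_k(1,1,1)\le2$. Therefore
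$$
1\le\sum_k\big(g_k(\omega^{(k)})-g_k(1,1,1)\big)+\sum_k\big(1-g_k(\omega^{(k)})\big). \tag{10}
$$
The $k$-th term of the first sum is at most $2\eta$ plus the integral of $\Delta_{v_k}$ along the segment from $\omega^{(k)}$ to $(1,1,1)$. The law of $\omega$ has density $\frac19\cdot\frac16=\frac1{54}$ on this segment. It also has an atom of mass $\frac1{27}$ at each $\omega^{(k)}$.

We multiply (10) by the indicator that the patch is central, take expectations, and sum over all triangles:
$$
\frac C2\le54\,\mathbb E\sum_v\Delta_v(s)+27\,\mathbb E\sum_{v\in U(s)}\big(1-G_v(x(s))\big)+6\eta C.
$$
Apply (9), Lemma 5.2 and $r\le9C$, and let $\eta\to0$. This gives
$$
\frac C2\le27\alpha H+2916\,\varepsilon L\sqrt d\,C\le27\alpha H+\frac C4.
$$
By (7), $\alpha\ge C/(108H)\ge dL/1296$. ∎

**Corollary 5.4 (The optimal stretch).** *There is an absolute constant $c>0$ with the following property. For every $\delta\in(0,1/2)$, every sufficiently large $r$, and all $r^{-1/2+\delta}\le\varepsilon\le1/(4\sqrt{\log2r})$,*
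$$
c\,\frac{\sqrt{\delta\log r}}{\varepsilon}\ \le\ \alpha^*(r,\varepsilon)\ \le\ 6\,\frac{\sqrt{\log 2r}}{\varepsilon}.
$$

*Proof.* The upper bound is Theorem 4.6(a). For the lower bound, take
$$
d=\lfloor10^{-7}\delta\log r\rfloor,\qquad L=\big\lfloor1/(12000\,\varepsilon\sqrt d)\big\rfloor.
$$
We have $d\ge1$ for large $r$, and the upper limit on $\varepsilon$ gives $L\ge1$. By (7) and $N\le4^d$, the rank of $\mathcal G_{d,L}$ is at most $64^d\varepsilon^{-2}\le r$. Theorem 5.3 applies, and $dL\ge\sqrt d/(24000\,\varepsilon)$. ∎

The factor $\sqrt{\log r}$ is the price of making the output a function of the input and the seed alone. A procedure with memory can follow a sequence of points by drawing an unbiased base whenever the point has moved by more than $\varepsilon r$ since the last draw. It has total error $\varepsilon$ and changes at most $2/\varepsilon$ elements per unit of movement, amortized over the sequence.

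## 6 Computation and online learning

### 6.1 Computing the sampler

The sampler needs no decomposition of $x$ into bases. Its parameters can be estimated by running the greedy algorithm.

**Proposition 6.1.** *Let $\beta\le1/(16\Lambda)$ and $\zeta\in(0,1)$. Given $x\in\mathcal P$ and the seed $\xi$, one can compute a base that equals $B_\beta(x)$ with probability at least $1-\zeta$, using $\mathrm{poly}(n,1/\beta,1/\zeta)$ independence queries and real-number operations.*

The proof is in Appendix A.4.

### 6.2 Online learning with switching costs

Buchbinder et al. [2012] give online algorithms over matroid base polytopes that pay both a linear loss and a movement cost. Gupta et al. [2014] round such fractional solutions online, losing a logarithmic factor in both terms. When all elements have the same switching cost, Theorem 4.6(b) reduces the factor on the loss to $e^\varepsilon$.

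**Corollary 6.2.** *Let $x_t\in\mathcal P$ and $c_t\in\mathbb R^E_{\ge0}$ be sequences that are independent of the seed, and let $0<\varepsilon\le3/4$. With $\beta=\varepsilon^2/(9\Lambda)$, the bases $B_t=B_\beta(x_t)$ satisfy, for every $t$,*
$$
\mathbb E\,c_t(B_t)\le e^\varepsilon\langle c_t,x_t\rangle,\qquad\mathbb E|B_t\triangle B_{t-1}|\le\frac{18\log(2r)}{\varepsilon}\|x_t-x_{t-1}\|_1.
$$

## Appendix

## A Calibrated greedy samplers

### A.1 Proof of Lemma 3.1

(a) Both sides vanish if $\lambda_e=0$. Otherwise, let $\tau_e\in(0,\infty]$ be the first time at which $A_t\setminus\{e\}$ spans $e$. It is independent of $X_e$, and $\sigma_e=\min(X_e,\tau_e)$. Almost surely, $e$ is selected if and only if $X_e<\tau_e$. Conditioned on $\tau_e$, both sides of the identity equal $1-\exp(-\lambda_e\min(\tau_e,t))$.

(b) Realize each $X_j$ as the first point of an independent Poisson process of rate $\lambda_j$. If $\sigma_e>s+t$, then $e$ is spanned neither by the elements with a point in $[0,s]$ nor by those with a point in $(s,s+t]$. These two events are independent, so
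$$
\mathbb P[\sigma_e>s+t]\le\mathbb P[\sigma_e>s]\,\mathbb P[\sigma_e>t].
$$
Integrating over $s,t\ge0$ gives $\mathbb E[\sigma_e^2]/2\le\rho_e^2$.

(c) Monotonicity and homogeneity hold for $\sigma_e$ at every fixed $\xi$. Positivity holds because $e$ is not a loop. Finally,
$$
\mathbb P[\sigma_e>t]=\sum_{A:\,e\notin\operatorname{span}A}\ \prod_{j\in A}\big(1-e^{-\lambda_jt}\big)\prod_{j\notin A}e^{-\lambda_jt}. \tag{11}
$$
Every set $A$ in this sum misses an element of positive rate, since $\lambda$ is admissible. Expanding and integrating over $t$ expresses $\rho_e$ as a rational function of $\lambda$ with positive denominators. ∎

### A.2 Proof of Lemma 3.2

The probability that $j\in A_t$ has derivative $te^{-\lambda_jt}=t\,\mathbb P[j\notin A_t]$ with respect to $\lambda_j$. Differentiating (11) and integrating over $t$ therefore gives
$$
K_{ij}=\lambda_i\lambda_j\int_0^\infty t\;\mathbb P\big[i\notin\operatorname{span}(A_t),\ i\in\operatorname{span}(A_t\cup\{j\})\big]\,dt.
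$$
By the exchange property of the span, this event is symmetric in $i$ and $j$. It implies $\sigma_i>t$ and $\sigma_j>t$. Using Lemma 3.1,
$$
0\le K_{ij}\le\frac{\lambda_i\lambda_j}2\,\mathbb E\min(\sigma_i,\sigma_j)^2\le\frac{\lambda_i\lambda_j}2\sqrt{\mathbb E\sigma_i^2\ \mathbb E\sigma_j^2}\le p_ip_j.
$$
Euler's identity for the homogeneous function $\rho_i$ gives $\sum_jK_{ij}=\lambda_i\rho_i=p_i$. This proves (1).

To prove (2), fix $i\in E$, $h\in\mathbb R^E$ and the seed $\xi$. The indicator of $i\in\mathrm{Gr}(e^\theta)$ depends only on the differences $\theta_j-\theta_i$, and it is nonincreasing in each of them. Put
$$
h_j^+=\max(h_j-h_i,0),\qquad h_j^-=\min(h_j-h_i,0).
$$
The indicators at $\theta$ and at $\theta+h$ both lie between the indicators at $\theta+h^+$ and at $\theta+h^-$. Since $\partial p_i/\partial\theta_j=-K_{ij}$ for $j\ne i$,
$$
\mathbb P\big[i\in\mathrm{Gr}(e^\theta)\triangle\mathrm{Gr}(e^{\theta+h})\big]\le p_i(\theta+h^-)-p_i(\theta+h^+)=\sum_jK_{ij}|h_i-h_j|+O(\|h\|^2).
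$$
The remainder is uniform on compact sets of parameters. We sum over $i$, apply the triangle inequality along a partition of the path, and let its mesh tend to zero. ∎

### A.3 Proof of Lemma 4.2

Let $R(t)=\mathbb E\operatorname{rank}(A_t)$. The greedy base contains $\operatorname{rank}(A_t)$ elements of $A_t$. Hence Lemma 3.1(a) gives
$$
R(t)=\sum_e\lambda_e\,\mathbb E\min(\sigma_e,t),\qquad r-R(t)=\sum_e\lambda_e\,\mathbb E(\sigma_e-t)_+.
$$
Since $x\in\mathcal P$, we have $x(\operatorname{span}A_t)\le\operatorname{rank}(A_t)$. In addition, if $A_t$ spans $a$ then its rank is at least $1$, and otherwise its rank is at most $r-1$. Taking expectations,
$$
\max\Big\{\sum_ex_e\mathbb P[\sigma_e\le t],\ \mathbb P[\sigma_a\le t]\Big\}\le R(t), \tag{12}
$$
$$
\mathbb P[\sigma_a>t]\le r-R(t)\le\sum_ex_e\mathbb P[\sigma_e>t]. \tag{13}
$$
Below we use Jensen's inequality and the identity $\lambda_e\rho_e=x_e\rho_e^\beta$.

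Integrate (13) against $st^{s-1}dt$, and note that $\int_0^\infty(\sigma-t)_+\,st^{s-1}dt=\sigma^{1+s}/(1+s)$. We obtain
$$
\mathbb E\sigma_a^s\le\frac1{1+s}\sum_e\lambda_e\mathbb E\sigma_e^{1+s}\le\sum_ex_e\mathbb E\sigma_e^s\le Z(s).
$$
The second expression is at least $Z(s+\beta)/(1+s)$, which proves the first part of (4). By Hölder's inequality and Lemma 3.1(b),
$$
\rho_a^{2-s}\le\mathbb E\sigma_a^s\,(\mathbb E\sigma_a^2)^{1-s}\le2\rho_a^{2-2s}\,\mathbb E\sigma_a^s.
$$
Thus $\rho_a^s\le2\,\mathbb E\sigma_a^s\le2Z(s)$, which is the second part.

Next, integrate (12) against $st^{-s-1}dt$, and note that $\int_0^\infty\min(\sigma,t)\,st^{-s-1}dt=\sigma^{1-s}/(1-s)$. We obtain
$$
\max\Big\{\sum_ex_e\mathbb E\sigma_e^{-s},\ \mathbb E\sigma_a^{-s}\Big\}\le\frac1{1-s}\sum_e\lambda_e\mathbb E\sigma_e^{1-s}\le\frac{Z(\beta-s)}{1-s}.
$$
Since $\mathbb E\sigma_e^{-s}\ge\rho_e^{-s}$, Equation (5) follows. ∎

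### A.4 Proof of Proposition 6.1

Let $u^*=\log\rho(\lambda(x))$ be the fixed point of $\Phi_x$. Theorem 4.3 gives $\|u^*\|_\infty\le1/\beta$. Set
$$
\kappa=\zeta/n^2,\qquad\eta=\beta\kappa/2,\qquad J=\lceil\beta^{-1}\log(1/\eta)\rceil.
$$
Starting from $u=0$, apply $\Phi_x$ for $J$ iterations. In each iteration, replace every $\rho_e$ by the average of $\sigma_e$ over $m$ fresh runs, independent of the seed. One run determines all the spanning times with $O(n^2)$ independence queries.

Lemma 3.1(b) gives $\operatorname{Var}(\sigma_e)\le\rho_e^2$. By Chebyshev's inequality, $m=O(nJ/(\zeta\eta^2))$ runs make all $nJ$ estimates accurate within a factor $e^{\pm\eta}$, with probability at least $1-\zeta/2$. In that case the final iterate satisfies
$$
\|u-u^*\|_\infty\le\frac{(1-\beta)^J}{\beta}+\frac\eta\beta\le\kappa.
$$
We output the greedy base for the rates $xe^{-(1-\beta)u}$ and the seed $\xi$. It differs from $B_\beta(x)$ only if two of the exact finite scores $\theta_e+\gamma_e$ are within $2\kappa$ of each other. The difference of two independent Gumbel variables has density at most $1/4$, so this has probability at most $\binom n2\kappa\le\zeta/2$. ∎

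## B Lower bounds for spanning trees

### B.1 Proof of Lemma 5.1

The map $s\mapsto x(s)$ is affine, so it suffices to consider $s\in\{-1,1\}^{3d}$. Clearly $x(s)\ge0$.

Give each line edge to its tail and each root edge to its port. A triangle vertex then receives $1/2$ from each of its two lines. At a hub of color $k$ and corner $z$, the line at port $i$ is outgoing exactly when $z_i=-s_{k,i}$. The number of outgoing ports is thus $\kappa=(d-\langle s_k,z\rangle)/2$. Give each clique edge between an outgoing and an incoming port to the incoming port, and split the other clique edges equally. Apart from their root edges, an outgoing and an incoming port receive, respectively,
$$
\frac12+\frac{\kappa-1}{2d}\qquad\text{and}\qquad\frac\kappa d+\frac{d-\kappa-1}{2d}.
$$
Both amounts equal $(d+\kappa-1)/(2d)$. The root edge has mass $(d-\kappa+1)/(2d)$, so every port receives $1$. In particular, the total mass is $r$.

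It remains to check that the edges inside any nonempty vertex set $S$ have mass at most $|S|-1$. This is immediate if $S$ contains the root. Otherwise, it suffices to find one unit of mass that is assigned to $S$ from edges that leave $S$.

Call the patches and the hubs *blocks*. Along a directed edge between two blocks, the inner product of $s$ with the position of the block increases by $1$. Among the blocks that meet $S$, choose one that maximizes this inner product, and let $S'$ be its intersection with $S$. An edge that gives mass to $S'$ and leaves $S'$ must also leave $S$. There are two cases.

- If the block is a patch, follow the two lines through a vertex of $S'$ in their directions. Each of them leaves $S'$ through an edge of mass $1/2$ whose tail is in $S'$.
- If the block is a hub, the edges inside $S'$ have mass $|S'|(|S'|-1)/(2d)\le|S'|-1$. The rest of the mass assigned to $S'$ comes from edges that leave it.

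In both cases we have found the required unit of mass. ∎

### B.2 Proof of Lemma 5.2

We construct a bounded potential on the non-root vertices that decreases along the directed lines. For a vertex $v$ in a block with position $b$, let
$$
\psi_0(v)=-2L\langle\bar s,b\rangle+\ell(v).
$$
The correction $\ell$ is zero on hubs and on inactive patches. In an active patch the triangles are directed acyclically. Hence there is a permutation $(y_1,y_2,y_3)$ of $(-1,0,1)$ with $\omega_k(y_k-y_{k+1})\ge1$ for every $k$. For the vertex $v_k$ of the triangle indexed by $t$, we set
$$
\ell(v_k)=y_k-2\sum_{m=1}^3t_m\,y_{m-1},\qquad\text{so that}\qquad|\ell|\le2L-1.
$$

Consider a line of color $k$ in an active patch. From one triangle to the next, $t_{k+1}$ increases by one and $t_{k+2}$ decreases by one. Consequently, $\ell$ changes by $-(y_k-y_{k+1})$ along every forward edge inside the patch, both within triangles and between them.

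For any patch $a$, the first and last hubs of a line of color $k$ have the potentials
$$
-2L\langle\bar s,a\rangle+2L\,\bar s_{k,\iota(a_k)}\qquad\text{and}\qquad-2L\langle\bar s,a\rangle-2L\,\bar s_{k,\iota(a_k)}.
$$
Let $\psi$ be $\psi_0$ clipped to $[-W,W]$, where $W=6L\sqrt d$. The clipping does not affect central patches or the hubs adjacent to them, since $2L(2\sqrt d+1)\le W$. It follows that:

I. $\psi$ is constant on every hub, and on every line whose own coordinate $\omega_k$ lies in $(-1,1)$;

II. $\psi$ is nonincreasing along every directed line;

III. $\psi$ decreases by at least $1$ along every directed line edge of a central active patch.

For an edge $e$, let $\bar\psi(e)$ be the largest value of $\psi$ on its non-root endpoints. Let $s'$ be any sign vector that agrees with $s$ on the coordinates where $|s_{k,i}|=1$. By I and II, the assignment of Lemma 5.1 for $s'$ gives the mass of each edge $e$ only to endpoints of potential $\bar\psi(e)$. Hence $\sum_v\psi(v)=\sum_ex_e(s')\bar\psi(e)$. Since $s$ is a convex combination of such vectors,
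$$
\sum_v\psi(v)=\sum_ex_e(s)\,\bar\psi(e). \tag{14}
$$

Now direct the tree $T=T(x(s))$ toward the root, and let $\mathrm{ch}(e)$ be the child endpoint of $e\in T$. Every non-root vertex is the child of exactly one edge, so $\sum_v\psi(v)=\sum_{e\in T}\psi(\mathrm{ch}(e))$. Together with (14), this gives
$$
\mathbb E\sum_{e\in T}\big(\bar\psi(e)-\psi(\mathrm{ch}(e))\big)=\sum_e\big(p_e-x_e(s)\big)\bar\psi(e)\le W\varepsilon r.
$$
Every term on the left is nonnegative. Call a tree edge *reversed* if it lies on a line of a central active patch and its child is its head. By III, a reversed edge contributes at least $1$. The expected number of reversed edges is therefore at most $W\varepsilon r$.

Finally, let $v\in U(s)$. Its two outgoing edges are its two triangle edges. If no reversed edge touches $v$, then the outgoing tree edges at $v$ are exactly those whose child is $v$, and there is exactly one of these. Thus $1-G_v(x(s))$ is at most the probability that a reversed edge touches $v$. Every edge has two endpoints, so the sum over $v\in U(s)$ is at most $2W\varepsilon r=12L\sqrt d\,\varepsilon r$. ∎
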